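# A Short Convergence Proof of the Inexact Split Bregman Method for Regularized Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split Bregman (SB) method minimizes a least-squares term plus a convex regularizer by alternating between a linear solve and a proximal mapping. Nien and Fessler showed that it converges under summable inner errors, provided that the system matrix and the analysis matrix have no common nonzero null vector. Their proof adds a second split variable and invokes the Eckstein–Bertsekas theorem on the alternating direction method of multipliers (ADMM). In this paper, we prove the same result directly, using one inner-product identity and a short cluster-point argument. The proof needs no second split, dual problem, reflected resolvents, or summation of residuals, and it quotes no convergence theorem. It also covers the two-split ADMM algorithm and, with small changes, general convex data-fitting terms.

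## 1. Introduction

Let $y$ be a measurement, $A$ a system matrix, $\Theta\in\mathbb R^{m\times n}$ an analysis matrix, and $\Phi:\mathbb R^m\to(-\infty,\infty]$ a closed proper convex function. We study the problem

$$
\min_{x\in\mathbb R^n}\ \tfrac12\|y-Ax\|^2+\Phi(\Theta x). \tag{1.1}
$$

Throughout, norms are Euclidean and a prime denotes the transpose. The split Bregman (SB) method of Goldstein and Osher [10] introduces a variable $v$ for $\Theta x$, a scaled multiplier $e$, and a penalty parameter $\eta>0$. From any $v^{(0)}$ and $e^{(0)}$, it computes

$$
\begin{cases}
x^{(k+1)}\approx\operatorname*{argmin}_x\ \big\{\tfrac12\|y-Ax\|^2+\tfrac\eta2\|\Theta x-v^{(k)}-e^{(k)}\|^2\big\}\\[3pt]
v^{(k+1)}\approx\operatorname*{argmin}_v\ \big\{\Phi(v)+\tfrac\eta2\|\Theta x^{(k+1)}-v-e^{(k)}\|^2\big\}\\[3pt]
e^{(k+1)}=e^{(k)}-\Theta x^{(k+1)}+v^{(k+1)}.
\end{cases}\tag{1.2}
$$

The *error* of each of the first two updates is the distance between the computed vector and the exact minimizer on its right.

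Esser [8] and Setzer [17] obtained convergence by identifying (1.2) with the alternating direction method of multipliers (ADMM) and with Douglas–Rachford splitting (DRS) on the dual problem, respectively. The link between those two methods goes back to Gabay [9]. Cai, Osher, and Shen [1] instead used an energy estimate, assuming exact updates. Moradifam and Nachman [12] allowed summable errors by combining Setzer's identification with a convergence theorem for inexact DRS. Nien and Fessler [14] proved that, with summable errors, $x^{(k)}$ converges to a minimizer of (1.1) whenever

$$
S=\begin{bmatrix}A\\ \Theta\end{bmatrix}
$$

has full column rank. This allows $\Theta$ to be a rank-deficient finite difference matrix. Their reduction to a two-split ADMM algorithm is brief, but the convergence itself comes from Eckstein and Bertsekas [5, Theorem 8], whose proof passes through duality, DRS, and an inexact proximal point algorithm for maximal monotone operators. Here we prove the theorem of Nien and Fessler without these reductions. The ingredients are classical, and our contribution is a shorter way of putting them together.

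Section 2 contains the whole proof. Section 3 applies it to two related algorithms. Section 4 credits the ingredients and compares the proof with the shortest alternatives known to us, and Section 5 concludes.

## 2. The split Bregman method as a fixed-point iteration

We show that the iterates (1.2) converge under the following assumptions.

**(A1)** $S$ has full column rank.

**(A2)** The errors of the $x$-updates and of the $v$-updates are summable.

**(A3)** There is a solution $(x,v,e)$ of the optimality system

$$
v=\Theta x,\qquad -\eta e\in\partial\Phi(v),\qquad A'(Ax-y)=\eta\Theta'e. \tag{2.1}
$$

If (2.1) holds, then zero is a subgradient of the cost at $x$, so $x$ solves (1.1). When $\Phi$ is finite-valued, the subdifferential of the cost equals $A'(Ax-y)+\Theta'\partial\Phi(\Theta x)$ [16, Theorems 23.8 and 23.9], and (A3) says only that (1.1) has a minimizer. For general $\Phi$, (A3) is the Kuhn–Tucker hypothesis of [5, Theorem 8], on which [14] relies. We do not assume that the minimizer is unique.

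The proof quotes one standard fact about the proximal mapping [16, Section 31]. For each $z$, the function $v\mapsto\Phi(v)+\frac\eta2\|z-v\|^2$ has a unique minimizer, which is characterized by $\eta(z-v)\in\partial\Phi(v)$ and depends continuously on $z$.

**One exact sweep.** We read the iteration starting from its only nonlinear step, the $v$-update. For $z\in\mathbb R^m$, define

$$
\begin{cases}
v(z)=\operatorname*{argmin}_v\ \big\{\Phi(v)+\tfrac\eta2\|z-v\|^2\big\}\\[2pt]
e(z)=v(z)-z\\[2pt]
x(z)=(A'A+\eta\Theta'\Theta)^{-1}\big(A'y+\eta\Theta'(v(z)+e(z))\big)\\[2pt]
T(z)=\Theta x(z)-e(z).
\end{cases}\tag{2.2}
$$

The third line is the exact $x$-update, and the inverse exists by (A1). All four maps are continuous. The triple $(x(z),v(z),e(z))$ is the unique solution of

$$
v-e=z,\qquad -\eta e\in\partial\Phi(v),\qquad A'(Ax-y)=\eta\Theta'(v+e-\Theta x), \tag{2.3}
$$

and it satisfies $z-T(z)=v-\Theta x$. Comparing (2.3) with (2.1), we see that $T(z)=z$ exactly when the triple of $z$ solves (2.1). Moreover, every solution of (2.1) is the triple of $z=v-e$. Hence $T$ has a fixed point, by (A3).

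**The identity.** Let $z$ be any point and $\hat z$ any fixed point of $T$. Put $\tilde x=x(z)-x(\hat z)$, and define $\tilde v$ and $\tilde e$ likewise. Subtracting the last equation of (2.3) at $\hat z$ from that at $z$ gives $A'A\tilde x=\eta\Theta'(\tilde v+\tilde e-\Theta\tilde x)$. Adding the subgradient inequalities for $\Phi$ at $v(z)$ and $v(\hat z)$ gives $\langle\tilde v,\tilde e\rangle\le0$. Therefore

$$
\begin{aligned}
\langle T(z)-\hat z,\ z-T(z)\rangle
&=\langle\Theta\tilde x-\tilde e,\ \tilde v-\Theta\tilde x\rangle\\
&=\langle\Theta\tilde x,\ \tilde v+\tilde e-\Theta\tilde x\rangle-\langle\tilde v,\tilde e\rangle\\
&=\eta^{-1}\|A\tilde x\|^2-\langle\tilde v,\tilde e\rangle\ \ge\ 0.
\end{aligned}\tag{2.4}
$$

The two vectors on the left add up to $z-\hat z$, so

$$
\|T(z)-\hat z\|^2+\|z-T(z)\|^2\le\|z-\hat z\|^2. \tag{2.5}
$$

**The errors.** Set $z^{(k)}=v^{(k)}-e^{(k)}$. The $e$-update says that $z^{(k+1)}=\Theta x^{(k+1)}-e^{(k)}$, so the exact minimizer in the $v$-update is $v(z^{(k+1)})$. Write $a_k\simeq b_k$ when $\sum_k\|a_k-b_k\|<\infty$. Then

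$$
v^{(k)}\simeq v(z^{(k)}),\quad e^{(k)}\simeq e(z^{(k)}),\quad x^{(k+1)}\simeq x(z^{(k)}),\quad z^{(k+1)}\simeq T(z^{(k)}). \tag{2.6}
$$

The first relation is (A2) for the $v$-update. Each later relation follows from the earlier ones because the last three lines of (2.2) are affine operations, which preserve $\simeq$. The third relation also uses (A2) for the $x$-update.

**The limit.** Let $\varepsilon_k=\|z^{(k+1)}-T(z^{(k)})\|$, which is summable by (2.6), and let $\hat z$ be any fixed point. By (2.5) and the triangle inequality, the sequence

$$
\|z^{(k)}-\hat z\|+\sum_{j\ge k}\varepsilon_j
$$

is nonincreasing, so $\|z^{(k)}-\hat z\|$ has a finite limit $r$. Thus $z^{(k)}$ has a cluster point $\bar z$, and every cluster point is at distance $r$ from $\hat z$. Since $T$ is continuous and $\varepsilon_k\to0$, the point $T(\bar z)$ is also a cluster point. At $z=\bar z$, inequality (2.5) therefore reads

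$$
r^2+\|\bar z-T(\bar z)\|^2\le r^2.
$$

So $\bar z$ is a fixed point, and we may take $\hat z=\bar z$. Then $r=0$, which means that $z^{(k)}\to\bar z$. By (2.6) and continuity, $(x^{(k)},v^{(k)},e^{(k)})$ converges to the triple of $\bar z$, which solves (2.1). This completes the proof of the following result.

**Theorem** (Nien and Fessler [14]). *Assume* (A1)–(A3). *For every $\eta>0$ and every initialization, the inexact SB iterates $(x^{(k)},v^{(k)},e^{(k)})$ converge to a solution of* (2.1). *In particular, $x^{(k)}$ converges to a minimizer of* (1.1).

## 3. Convergence of related algorithms: two further cases

Neither of the following cases is needed for the theorem. The first is the larger family of algorithms used in [14]. The second is a generalization that is described there as open.

### 3.1. Case I: two split variables

The two-split ADMM algorithm in [14] has an additional variable $u$ for $Ax$, with scaled multiplier $d$ and penalty parameter $\rho>0$. In the variables $(\sqrt\rho\,u,\sqrt\eta\,v)$ and $(\sqrt\rho\,d,\sqrt\eta\,e)$, it is the iteration (1.2) with zero data-fitting term, penalty parameter one, and analysis matrix and potential

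$$
\Theta_0=\begin{bmatrix}\sqrt\rho\,A\\ \sqrt\eta\,\Theta\end{bmatrix},\qquad
\Phi_0(a,b)=\tfrac12\|y-a/\sqrt\rho\|^2+\Phi(b/\sqrt\eta).
$$

The matrix $\Theta_0$ has full column rank by (A1). The optimality system for these data is (2.1) together with $u=Ax$ and $\rho d=y-u$, so it is solvable by (A3). By the theorem, *the two-split ADMM algorithm converges for all $\rho,\eta>0$ when* (A1) *and* (A3) *hold and the errors in its $x$-, $u$-, and $v$-updates are summable.*

### 3.2. Case II: a convex data-fitting term

Replace $\frac12\|y-Ax\|^2$ in (1.1) and (1.2) by a closed proper convex function $f(x)$. Replace the last condition of (2.1) by $\eta\Theta'e\in\partial f(x)$, and keep (A2) and (A3). Instead of (A1), assume that for every $w$ the function

$$
h_w(x)=f(x)+\tfrac\eta2\|\Theta x-w\|^2
$$

has a unique minimizer $X(w)$. For a least-squares term, this assumption is equivalent to (A1).

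The point $x=X(w)$ is characterized by $\eta\Theta'(w-\Theta x)\in\partial f(x)$. Take two inputs with difference $\tilde w$, and let $\tilde x$ be the difference of their minimizers. Adding the two subgradient inequalities for $f$ gives

$$
\langle\Theta\tilde x,\ \tilde w-\Theta\tilde x\rangle\ge0,
\qquad\text{and hence}\qquad \|\Theta\tilde x\|\le\|\tilde w\|. \tag{3.1}
$$

The map $X$ is continuous. Indeed, let $w_j\to w$, $x_j=X(w_j)$, and $x=X(w)$. Since $\Theta x_j$ is bounded by (3.1),

$$
h_w(x_j)=h_{w_j}(x_j)+o(1)\le h_{w_j}(x)+o(1)=h_w(x)+o(1).
$$

Suppose that $\|x_j-x\|\ge\delta>0$ along a subsequence. By convexity, the points of the segments $[x,x_j]$ at distance $\delta$ from $x$ also form a minimizing sequence for $h_w$. They have a cluster point, which by lower semicontinuity is a second minimizer. This contradicts uniqueness.

Now repeat Section 2 with $x(z)=X(v(z)+e(z))$. The last condition of (2.3) becomes $\eta\Theta'(v+e-\Theta x)\in\partial f(x)$, and the fixed points are identified as before. The first inequality in (3.1) makes the middle line of (2.4) nonnegative, so (2.5) holds. The second gives (2.6) with its third relation replaced by $\Theta x^{(k+1)}\simeq\Theta x(z^{(k)})$.

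The limit argument then shows that $z^{(k)}$ converges to a fixed point $\bar z$, with $v^{(k)}\to v(\bar z)$ and $e^{(k)}\to e(\bar z)$. Finally, (A2) and the continuity of $X$ give $x^{(k)}\to x(\bar z)$. Thus *the theorem holds for every closed proper convex data-fitting term whose $x$-subproblem always has a unique solution.*

Related statements are known. See [12, Theorem 3.2] for convergence of $v^{(k)}$ and $e^{(k)}$ with errors, under a chain-rule hypothesis on the dual, and [2, Theorem 4.1] for exact updates.

## 4. Comparison with earlier convergence proofs

The map $T$ is the DRS operator in primal variables; compare Moursi and Zinchenko [13, equation (21)]. Inequality (2.5) is an instance of its firm nonexpansiveness, due to Lions and Mercier [11], and (2.4) is essentially their computation carried out on the normal equations. The cluster-point argument is a discrete form of LaSalle's invariance principle, familiar from the theory of paracontractions of Elsner, Koltracht, and Neumann [7]. Adding the tail of the error series is the usual quasi-Fejér device [3]. Tao [18] also uses the affine form of the quadratic update and identifies fixed points directly with optimality conditions, in a study of exact ADMM with larger multiplier steps.

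The proofs in [12, 14] leave the convergence to cited theorems. The shortest complete alternative known to us writes ADMM as an averaged composition of two reflections, as in Eckstein and Yao [6], Moursi and Zinchenko [13], or Ran [15]. It then applies a Krasnosel'skiĭ–Mann theorem with errors, such as the one in [4]. When that route is written out in full, it contains three pieces of work that Section 2 avoids.

1. **Constructing the averaged operator.** One represents the $x$-update as a resolvent or generalized proximal mapping, proves that both reflections are nonexpansive, and rewrites the iteration as the average of their composition with the identity. Here $T$ is simply one sweep of the algorithm, and (2.4) replaces all three steps.

2. **Carrying errors through the reflections.** Because our sweep starts at the proximal step, the errors within a sweep pass only through affine maps. Relation (2.6) therefore needs no estimate.

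3. **Proving that the residuals vanish.** The usual argument squares the perturbed distance inequality, bounds the cross terms, and telescopes to obtain $\sum_k\|z^{(k)}-T(z^{(k)})\|^2<\infty$. It still needs a cluster-point argument afterward. We use the residual term of (2.5) only at a cluster point, where the errors have already disappeared, so the summation is unnecessary.

The energy proofs in [1, 2] avoid operator theory, but they also rely on summed residual estimates, and they treat exact updates only.

The summation that we omit has other uses. It yields residual rates for exact updates and is used to prove weak convergence in Hilbert spaces. Neither is part of the theorem proved here. We have also not revisited the separate rate analysis for quadratic regularizers in [14].

## 5. Conclusions

Convergence of the inexact SB method follows from two observations. An exact sweep moves every non-fixed point strictly closer to every fixed point. With summable errors, the cluster points of the iteration are all equally far from any given fixed point, and a sweep maps cluster points to cluster points. Together these force convergence, under the rank and error conditions of Nien and Fessler and for every penalty parameter. The convergence of the two-split ADMM algorithm, from which their proof starts, is then a corollary.
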